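# Every Private Sampler Is a Learner: The Capacity of Synthetic Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) mechanism can be more accurate when it releases $m$ synthetic records instead of a whole distribution. This gain has been quantified for particular mechanisms and families of distributions. We determine how large it can be over all mechanisms, all families, and all fixed public information.

We first show that every accurate $(\varepsilon,\delta)$-DP sampler on $n$ records, with $\delta\ll1/n$, yields a density estimator. From $N\ge n$ records, its squared Hellinger error is $O(\varepsilon^2n^2/(mN))$, down to a floor set by the sampler's error and $n\delta$. Consequently, a family can be privately sampled if and only if it can be learned. Under pure DP, it can be sampled if and only if it is totally bounded.

We then show that every pure-DP sampler defines a code for the populations it serves. For $m\le c\varepsilon n$, the logarithm of the largest number of distinguishable populations that one sampler can serve to small KL error is
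$$\Theta\Big(\frac{\varepsilon n^2}{m}\,(1+\varepsilon\log n)\Big).$$
The corresponding quantity for releasing a distribution is $\Theta(\varepsilon n)$.

## 1. Introduction

Most methods for private synthetic data privatize a generative model and then sample from it. They pay for publishing the model even when only a few records are needed. Vithana et al. (2026) point out two ways to reduce this cost: let public data shape the mechanism, and account only for the $m$ records actually released. Their mechanism, PubMix, does both by mixing a private histogram with an optimized noise distribution.

Their analysis covers linear mixing of histograms, and it raises a more basic question. Could a well-designed mechanism generate realistic records from populations that are too complex to model? Without privacy the answer is yes, since one can output an input record. With privacy, sampling is known to be cheaper than learning for some families (Raskhodnikova et al., 2021; Ghazi et al., 2023). To our knowledge, no general limit on this saving was known.

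We establish that limit. Our contributions are:

- **A reduction from learning to private sampling.** Suppose a family needs $N$ records to be learned to constant accuracy without privacy. Then privately generating $m$ records needs $\Omega(\min\{N,\sqrt{mN}/\varepsilon\})$. Both terms are attained up to constants, even under pure DP.
- **A characterization of private sampling.** Under approximate DP, exactly the learnable families can be sampled. Under pure DP, exactly the totally bounded families can.
- **The capacity of sample release.** Releasing $m$ records instead of a model multiplies the supportable description length by $\Theta\big((n/m)(1+\varepsilon\log n)\big)$. The upper bound is a Kraft inequality, and two new samplers match it, including the logarithm.

### 1.1 Related Work

**DP sampling** was introduced by Raskhodnikova et al. (2021) for finite and product distributions, and extended to Gaussians by Ghazi et al. (2023). Cheu and Nayak (2024) considered multiple outputs. One of their lower bounds feeds synthetic records to an existing learner, which requires $m$ to be large enough for learning. Our reduction constructs the learner and applies even at $m=1$. Zare Moayedi et al. (2026) determined the complexity of Gaussian multi-sampling up to logarithms.

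**Private distribution learning** under pure DP is governed by packing and covering numbers (Hardt and Talwar, 2010; Bun et al., 2019). Afzali et al. (2026) showed that learnable families are privately learnable, by building a private sampler from a learner. Our main reduction runs in the opposite direction.

**Stability from privacy** is the closest technique. DP limits the dependence between an i.i.d. input and the output (Rogers et al., 2016). Combined with subsampling, this converts privacy into replicability at quadratic cost (Bun et al., 2023; see also Kalavasis et al., 2023). We use this idea and observe that the output law of a stable sampler is a density estimate. The gain of $1/m$, the coding theorem and the matching constructions need further arguments. The link between prediction, redundancy and metric entropy is classical (Yang and Barron, 1999).

## 2. Problem Formulation

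Let $\mathcal X$ be a standard Borel space. A *sampler* $M$ maps a dataset $D\in\mathcal X^n$ to a random element of $\mathcal X^m$, whose law we denote by $M(D)$. The sampler may depend arbitrarily on fixed public data or pretrained models. Its $m$ outputs need not be independent.

**Privacy constraint:** For all $D,D'$ differing in one record and all events $E$,
$$M(D)(E)\le e^\varepsilon M(D')(E)+\delta .$$
Pure DP means $\delta=0$. Throughout, $0<\varepsilon\le1$, logarithms are natural, and
$$\Lambda=n(e^\varepsilon-1)\in[\varepsilon n,\,2\varepsilon n].$$

**Utility:** When the records are drawn from a population $P$, the output has law $Q_P=\mathbb E_{D\sim P^{n}}M(D)$, where $P^n$ is the product measure. The sampler's *error* is $\mathrm{TV}(Q_P,P^m)$. Its *KL error* is $\mathrm{KL}(P^m\|Q_P)$.

Vithana et al. measure the distance from the synthetic distribution to the private histogram. The histogram has mean $P$, so an expected distance of $\alpha$ in their sense gives error at most $\alpha$ for each single output record.

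**The admissible set:** Domain knowledge is a family $\mathcal P$ of populations on which the sampler must be accurate. We assume only that $\mathcal P$ has a common $\sigma$-finite dominating measure, which is automatic for countable $\mathcal X$. It then has a countable subset that is dense in TV.

**Learning:** The Hellinger metric $h$ is defined by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. We use
$$1-h^2(P^m,P'^m)=\big(1-h^2(P,P')\big)^m,\qquad \mathrm{TV}(P^m,P'^m)^2\le2m\,h^2(P,P').\tag{1}$$
Let $N_{\mathcal P}(\eta)$ be the fewest records from which some *non-private* estimator achieves $h^2(\hat P,P)\le\eta$ with probability at least $3/4$, for every $P\in\mathcal P$. The family is *learnable* if its minimax expected TV error tends to zero.

**Capacity:** Call a family *distinguishable* if $\mathrm{TV}(P^m,P'^m)\ge1/2$ for any two members. Let $\mathcal C_\kappa(n,m,\varepsilon)$ be the supremum of $\log|\mathcal P|$ over distinguishable families, on any space, for which one pure $\varepsilon$-DP sampler has KL error at most $\kappa$ on every member.

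For comparison, suppose a pure-DP mechanism releases a model $\hat P$ with $\mathrm{TV}(\hat P^m,P^m)<1/4$ with probability $1/2$. The standard packing argument gives $\log|\mathcal P|\le\varepsilon n+\log2$, and point masses attain this order.

## 3. Main Results: Overview and Intuition

> **Samplers are learners (details in Theorem 4.1).** An accurate private sampler yields an estimator that reaches constant accuracy from $O(n+\varepsilon^2n^2/m)$ records.

**Intuition:** The law $M(D)$ can be far from $P^m$ for every $D$, even when its average is correct. Take $N\ge n$ records and average $M$ over all ways of choosing $n$ of them. The mean is unchanged, but each record's influence falls to $\Lambda/N$. The output then carries about $\Lambda^2/N$ nats of information about the particular dataset. This dependence is shared among $m$ nearly independent records, so the averaged law determines $P$ to squared Hellinger error about $\Lambda^2/(mN)$.

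> **Samplers are codes (details in Theorems 4.5 and 4.6).** A pure-DP sampler defines one public model that compresses every population it serves. Its capacity is therefore at most of order $(\varepsilon n^2/m)(1+\varepsilon\log n)$, and this is attained.

**Intuition:** Encode a stream of records in blocks of $m$. For the first $n/m$ blocks, use the sampler's output law on a fixed dataset. By group privacy, each block wastes at most $\varepsilon n$ nats. Afterwards, use the averaged sampler on the records already seen. Block $j$ then wastes about $\Lambda^2/(jm)$ nats, and the harmonic sum produces the logarithm.

**Significance of public data:** Closeness to a public distribution is not sufficient by itself. Suppose $P_{pub}$ has no atoms and we know only that $1/2\le dP/dP_{pub}\le3/2$. This family is not learnable. Hence no amount of private data allows even one record to be generated with arbitrarily small error when $\delta\ll1/n$.

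## 4. Main Results: Technical Details

**Theorem 4.1 (Samplers are learners).** *Let $M$ be an $(\varepsilon,\delta)$-DP sampler with error at most $\alpha$ on $\mathcal P$, and put $\beta=\alpha+2n\delta$. For every $N\ge n$ and $t\ge1$ with $t\beta\le1/4$, there is an estimator $\hat P:\mathcal X^N\to\mathcal P$ such that, for every $P\in\mathcal P$, with probability at least $1-2/t$,*
$$h^2(\hat P,P)\le\frac tm\Big(\frac{\Lambda^2}{N}+8\beta\Big).$$

The proof is in App. A. Some condition on $n\delta$ is necessary: releasing one random input record is $(0,1/n)$-DP and has zero error on every population. Taking $t=8$ gives the following.

**Corollary 4.2 (A lower bound for every family).** *If $\beta\le1/32$, then for every $\eta>0$ with $\eta\ge128\beta/m$,*
$$N_{\mathcal P}(\eta)\le\max\Big\{n,\ \Big\lceil\frac{16\Lambda^2}{m\eta}\Big\rceil\Big\}.$$

The reverse direction is a form of subsample-and-aggregate (Nissim et al., 2007). Related samplers appear in Cohen et al. (2023) and Afzali et al. (2026). We prove the version we need.

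**Proposition 4.3 (Learners give samplers).** *Let $\alpha,\delta\in(0,1)$. If an $N$-record estimator satisfies $\mathbb E\,\mathrm{TV}(\hat P^m,P^m)\le\alpha$ on $\mathcal P$, then there is an $(\varepsilon,\delta)$-DP sampler with error at most $11\alpha$ and $n=O\big(\frac N\varepsilon\log\frac2{\alpha\varepsilon\delta}\big)$.*

**Corollary 4.4 (Which families can be sampled).** *Fix $\varepsilon$ and $m$.*

1. *$\mathcal P$ is learnable if and only if, for every $\alpha>0$, it has an $(\varepsilon,\alpha/n)$-DP sampler of error at most $\alpha$ for some $n$.*
2. *$\mathcal P$ is totally bounded in TV if and only if, for every $\alpha>0$, it has a pure $\varepsilon$-DP sampler of error at most $\alpha$ for some $n$.*

Both results are proved in App. B. We next quantify the second statement.

**Theorem 4.5 (Samplers are codes).** *For every pure $\varepsilon$-DP sampler there is a probability measure $W$ on $\mathcal X^\infty$, depending only on the sampler, such that for every population $P$ and every $J\ge1$,*
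$$\mathrm{KL}(P^{mJ}\|W_{mJ})\le J\cdot\mathrm{KL}(P^m\|Q_P)+\varepsilon n\Big\lceil\frac nm\Big\rceil+\frac{\Lambda^2}{2m}(1+\log J).$$
*Here $W_{mJ}$ is the law of the first $mJ$ coordinates.*

The left side is the expected excess description length of the data under $W$. The theorem therefore bounds the sampler's error from below on each individual population.

**Theorem 4.6 (Capacity).** *Fix $0<\kappa\le2^{-23}$. There is $c>0$ such that, whenever $1\le m\le c\varepsilon n$,*
$$\mathcal C_\kappa(n,m,\varepsilon)=\Theta\Big(\frac{\varepsilon n^2}{m}\,(1+\varepsilon\log n)\Big).$$
*All constants depend only on $\kappa$.*

Theorem 4.5 and the upper bound are proved in App. C. The two matching samplers are in App. D. They also show that neither term of Corollary 4.2 can be improved by more than a constant at fixed accuracy.

**Remark 4.7 (Why capacity uses KL error).** A fixed TV error lets a sampler read rare records that it never reproduces. Let $r_j$ be the Rademacher functions on $[0,1]$. Under $P_j$, a record is a tag $j$ with probability $\alpha/2$, and otherwise has density $1+r_j/2$. Given tag counts $c_j$, output one point with density
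$$1+\frac12\cdot\frac{\sum_jc_jr_j}{\max\{\sum_jc_j,\ \alpha n/4\}}.$$
This density is at least $1/2$, and one record changes it by at most $8/(\alpha n)$. For $n\ge(16/\alpha)\max\{1/\varepsilon,\log(2/\alpha)\}$, the sampler is pure $\varepsilon$-DP and, by a Chernoff bound, has error at most $\alpha$. Yet the infinitely many $P_j$ are pairwise at TV distance at least $1/4$.

## 5. Applications

Corollary 4.2 converts classical statistical lower bounds into lower bounds for private sampling. Suppose $N_{\mathcal P}(\eta)=\Omega(p/\eta)$ for all $\eta$ below an absolute constant, as is typical of a model with $p$ parameters. Take $\eta$ to be a small constant divided by $m$. Every sampler with $\alpha+n\delta$ below a small constant then needs
$$n=\Omega\big(\min\{mp,\ \sqrt{mp}/\varepsilon\}\big).$$
The Fano constructions of Devroye et al. (2020) supply this hypothesis in the following cases. We take $\varepsilon\ge1/\sqrt{mp}$.

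**Gaussians.** With unknown mean and covariance in $\mathbb R^d$, we obtain $n=\Omega(d\sqrt m/\varepsilon)$. This recovers the corresponding term of Zare Moayedi et al. (2026) without logarithmic loss. Their result also covers larger $\alpha$ and $\delta$.

**Graphical models.** For Ising or Gaussian graphical models on a known graph with $d$ vertices and $E$ edges, we obtain $n=\Omega(\sqrt{m(d+E)}/\varepsilon)$.

## 6. Conclusion

Releasing records in place of a model can reduce the private sample size from the learning complexity to its square root, at constant $\varepsilon$ and $m$. It cannot do more, and it cannot make an unlearnable family accessible. Under pure DP, Theorem 4.6 gives the largest possible gain in description length up to constants.

**Limitations and future work:** The reductions are information-theoretic, and the estimator of Theorem 4.1 need not be private or efficient. The capacity is determined only for $m\le c\varepsilon n$. It is an extremal quantity, so a particular family may gain much less. Theorem 4.1 does not address $1/n\le\delta\ll m/n$.

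## A. Proof of Theorem 4.1

For $D\in\mathcal X^N$, let $F_N(D)$ be the average of $M$ over all ordered selections of $n$ distinct positions of $D$. Then $\mathbb E_{D\sim P^N}F_N(D)=Q_P$. Put
$$u=\Lambda/N,\qquad\lambda=1+u,\qquad\delta'=n\delta/N,\qquad K=Nu^2=\Lambda^2/N.$$
We first show that $F_N$ is very private. We then show that most of $F_N(D)$ has a small second moment relative to $P^m$. Finally, we show that this property identifies $P$.

The first step is standard amplification by subsampling (Balle et al., 2018).

**Lemma A.1.** *For neighboring $D,D'$ and every event $E$, $F_N(D)(E)\le\lambda F_N(D')(E)+\delta'$.*

**Proof.** The case $N=n$ is immediate. Otherwise let $q=n/N$. Conditioning on whether the differing position is selected, write the two probabilities as $(1-q)A+qB$ and $(1-q)A+qB'$.

Privacy gives $B\le e^\varepsilon B'+\delta$. Replacing the differing position by a random unselected one also gives $B\le e^\varepsilon A+\delta$. Hence
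$$B\le e^\varepsilon\min\{A,B'\}+\delta\le B'+(e^\varepsilon-1)F_N(D')(E)+\delta.$$
Multiply by $q$ and add $(1-q)A$. ∎

**Lemma A.2.** *Let $D\sim P^N$.*

1. *If $\mathrm{TV}(Q_P,P^m)\le\alpha$, there is $g(D,y)\ge0$ such that $g(D,\cdot)P^m\le F_N(D)$ almost surely and, under $P^N\otimes P^m$,*
$$\mathbb Eg\ge1-\beta,\qquad\mathbb Eg^2\le e^K.$$
2. *If $\delta=0$, then $\mathbb E\,\mathrm{KL}(P^m\|F_N(D))\le\mathrm{KL}(P^m\|Q_P)+K/2$.*

**Proof.** Write $D=(X_1,\dots,X_N)$ and let $Y\sim F_N(D)$. Generate this pair in reverse. Draw $Y\sim Q_P$, and then draw each $X_i$ from its conditional law $\pi_i$ given $H_i=(Y,X_1,\dots,X_{i-1})$. Let $Z_i$ be the density, relative to $P$, of the absolutely continuous part of $\pi_i$.

Let $X_i'\sim P$ be independent of everything else. The pair $(H_i,X_i')$ has the law that $(H_i,X_i)$ would have if $F_N$ were run with its $i$th record replaced by $X_i'$. By Lemma A.1, each of these two laws is at most $\lambda$ times the other, plus $\delta'$, on every event. Thus the positive parts of $\pi_i-\lambda P$ and $P-\lambda\pi_i$ have expected mass at most $\delta'$. With $r_i=\int(1/\lambda-Z_i)_+\,dP$, this gives
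$$\mathbb E\Big[1-\int\min\{Z_i,\lambda\}\,dP\Big]\le\delta',\qquad\mathbb Er_i\le\delta'.\tag{2}$$

*Part 1.* Define $\tilde Z_i=(1-r_i)\min\{Z_i,\lambda\}$. Then $\tilde Z_iP\le\pi_i$, and by (2) the expected missing mass is at most $2\delta'$. For $0\le z\le\lambda$,
$$z^2=2z-1+(z-1)^2\le2z-1+u^2+2(1/\lambda-z)_+.$$
Since $(1-r)^2(1+2r)\le1$ on $[0,1]$, for every history we have
$$\int\tilde Z_i^2\,dP\le(1-r_i)^2(1+u^2+2r_i)\le1+u^2.\tag{3}$$

Write $Q_P\wedge P^m=wP^m$ with $0\le w\le1$, and set $g=w\prod_i\tilde Z_i$. The measure $g\cdot(P^N\otimes P^m)$ is obtained from the reverse process by discarding mass at each step. It is therefore dominated by the law of $(D,Y)$, and the total mass discarded is at most $\alpha+2N\delta'=\beta$. Integrating $g^2$ over $X_N,\dots,X_1$ in turn and using (3) gives $\mathbb Eg^2\le(1+u^2)^N\le e^K$.

*Part 2.* If $\delta=0$, then $Z_i\in[1/\lambda,\lambda]$ and $\int Z_i\,dP=1$ almost surely, and $dF_N(D)/dQ_P=\prod_iZ_i$. On this interval, Taylor's theorem gives
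$$-\log z\le1-z+\frac{(z-1)^2}{2\min\{1,z\}^2}\le1-z+\frac{u^2}2.$$
So $\mathbb E_{D\sim P^N}[-\log\prod_iZ_i]\le K/2$ for $Q_P$-almost every $y$. We may assume $P^m\ll Q_P$, since otherwise the claim is trivial. Integrating over $y\sim P^m$ finishes the proof. ∎

**The estimator.** Let $b=t(K+2\beta)$. Call $P'$ *plausible* for $D$ if some measure $\nu\le F_N(D)$, absolutely continuous with respect to $P'^m$, satisfies
$$\nu(\mathcal X^m)\ge1-t\beta,\qquad\int\Big(\frac{d\nu}{dP'^m}\Big)^2dP'^m\le e^b.$$
Fix a countable dense subset $\mathcal P_0\subseteq\mathcal P$. Return its first plausible member, or a fixed member if none is plausible.

**The truth is plausible.** Let $P\in\mathcal P_0$ and take $g$ from Lemma A.2. Put $s_D=\int g\,dP^m$ and $v_D=\int g^2\,dP^m$. Since $s_D\le1$ and $v_D\ge s_D^2$, the variables
$$1-s_D\qquad\text{and}\qquad v_D-1+2(1-s_D)$$
are nonnegative. Their means are at most $\beta$ and $e^K-1+2\beta$. By Markov's inequality, with probability at least $1-2/t$ we have $s_D\ge1-t\beta$ and
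$$v_D\le1+t(e^K-1)+2t\beta\le e^{tK}+2t\beta\le e^b.$$

**Plausible populations are close.** Suppose $P$ and $P'$ are plausible, with witnesses $\nu$ and $\nu'$. Both witnesses lie below the probability measure $F_N(D)$, so $\nu\wedge\nu'$ has mass at least $1-2t\beta$. Let $f,p,p'$ be densities of $\nu\wedge\nu'$, $P^m$ and $P'^m$. Hölder's inequality and (1) give
$$1-2t\beta\le\int f\le\Big(\int\frac{f^2}{p}\Big)^{1/4}\Big(\int\frac{f^2}{p'}\Big)^{1/4}\Big(\int\sqrt{pp'}\Big)^{1/2}\le e^{b/2}\,e^{-mh^2(P,P')/2}.$$
Because $2t\beta\le1/2$,
$$mh^2(P,P')\le b-2\log(1-2t\beta)\le t(K+8\beta).$$

This proves the theorem on $\mathcal P_0$. For general $P\in\mathcal P$, take $P_k\in\mathcal P_0$ converging to $P$ in TV. Then $P_k^N\to P^N$ in TV and $h(P_k,P)\to0$, so the guarantee passes to the limit. ∎

## B. Proofs of Proposition 4.3 and Corollary 4.4

### B.1 Proof of Proposition 4.3

Let $k$ be odd and a sufficiently large multiple of $\varepsilon^{-1}\log(2/(\alpha\varepsilon\delta))$. Run the estimator on $k$ disjoint batches. Let $f_1,\dots,f_k$ be the densities of the resulting $m$-fold products, and sort them pointwise as $f_{(1)}\ge\dots\ge f_{(k)}$. Fix any probability law on $\mathcal X^m$, with density $f_0$. Sample from the normalization of
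$$F=\alpha f_0+\sum_j\omega_jf_{(j)},\qquad\omega_j\propto e^{-\frac\varepsilon2\left|j-\frac{k+1}2\right|},\qquad\sum_j\omega_j=1.$$
This does not depend on the choice of dominating measure.

**Privacy.** Changing one record changes one $f_l$. Thus $f'_{(j)}\le f_{(j-1)}$ for $j\ge2$, and
$$F'\le e^{\varepsilon/2}F+\omega_1\sum_lf_l'.$$
The same holds with the datasets exchanged. The last term has mass $k\omega_1$, and both normalizing constants are at least $\alpha$. The sampler is therefore $(\varepsilon,3k\omega_1/\alpha)$-DP. Since $\omega_1\le e^{-\varepsilon(k-1)/4}$, the second parameter is at most $\delta$.

**Accuracy.** Let $p$ be the density of $P^m$. At each point, at least $\min\{j,k+1-j\}$ of the $f_l$ are as far from $p$ as $f_{(j)}$ is. Also,
$$\sum_j\frac{\omega_j}{\min\{j,k+1-j\}}\le\frac4k+ke^{-\varepsilon k/8}\le\frac5k.$$
Hence $\mathbb E\|F-p\|_1\le\alpha+\frac5k\sum_l\mathbb E\|f_l-p\|_1\le11\alpha$. Normalizing at most doubles the $L^1$ distance, so the TV error is at most $11\alpha$. ∎

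### B.2 Proof of Corollary 4.4

*Part 1.* Given the samplers, apply Theorem 4.1 with $t$ large, then $\alpha$ small, then $N$ large. This gives learnability. Conversely, Proposition 4.3 has $n=O(\log(1/\delta))$ at fixed accuracy, so $n\delta\to0$ as $\delta\to0$.

*Part 2.* A totally bounded family is learnable under pure DP, by private hypothesis selection over a finite cover (Bun et al., 2019). Sampling from a sufficiently accurate estimate gives the required sampler.

Conversely, fix $\tau>0$. By Part 1, some $N$-record estimator has TV error below $\tau$ with probability $3/4$. Take a pure-DP sampler $M'$ with error $1/(4N)$, using $n'$ records. Let $R$ be the law of its first output on a fixed dataset.

By group privacy, each $P\in\mathcal P$ has a part of mass at least $1-1/(4N)$ lying below $e^{\varepsilon n'}R$. So $P^N$ has a part of mass at least $3/4$ lying below $e^{\varepsilon n'N}R^N$. The estimator's success region for $P$ therefore has $R^N$-measure at least $e^{-\varepsilon n'N}/2$. These regions are disjoint for a $2\tau$-separated family, so every such family has at most $2e^{\varepsilon n'N}$ members. ∎

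## C. Proof of Theorem 4.5 and the Capacity Upper Bound

**Proof of Theorem 4.5.** Define $W$ in blocks of $m$ records. Fix a dataset $D_0$, and draw the first $\lceil n/m\rceil$ blocks independently from $M(D_0)$. For $j\ge\lceil n/m\rceil$, draw block $j+1$ from $F_{jm}$ applied to the preceding $jm$ records.

Let $\kappa_P=\mathrm{KL}(P^m\|Q_P)$, and expand $\mathrm{KL}(P^{mJ}\|W_{mJ})$ by the chain rule. Group privacy gives $Q_P\le e^{\varepsilon n}M(D_0)$, so each initial block contributes at most $\kappa_P+\varepsilon n$. By Lemma A.2, each later block $j+1$ contributes at most $\kappa_P+\Lambda^2/(2jm)$. Summing proves the theorem. ∎

**Upper bound in Theorem 4.6.** It suffices to consider a finite distinguishable family with KL error at most $\kappa$. Pinsker's inequality gives error $\alpha\le2^{-12}$. Set
$$J=\big\lceil\max\{n,256\Lambda^2\}/m\big\rceil,\qquad N=mJ.$$
Theorem 4.1 with $t=4$ gives an estimator with $mh^2(\hat P,P)\le3/128<1/32$ on an event $A_P$ satisfying $P^N(A_P)\ge1/2$. By (1), distinct members satisfy $mh^2\ge1/8$. The events $A_P$ are therefore disjoint.

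Data processing gives $\mathrm{KL}(P^N\|W_N)\ge\frac12\log\frac1{W_N(A_P)}-\log2$. Summing over the disjoint events yields the Kraft inequality
$$\sum_{P\in\mathcal P}\exp\big(-2\,\mathrm{KL}(P^N\|W_N)\big)\le4.$$
Now apply Theorem 4.5. Since $1\le m\le\varepsilon n$, both $J$ and $\varepsilon n\lceil n/m\rceil$ are $O(\varepsilon n^2/m)$, and $\log J=O(\log n)$. Thus
$$\log|\mathcal P|=O\Big(\frac{\varepsilon n^2}m+\frac{\varepsilon^2n^2}m\log n\Big).\qquad∎$$

## D. Proof of the Capacity Lower Bound

We construct distinguishable families of logarithmic sizes
$$\Omega(\varepsilon n^2/m)\qquad\text{and}\qquad\Omega\big((\varepsilon^2n^2/m)\log(\varepsilon n)\big).$$
Since $\varepsilon\log(1/\varepsilon)\le1$, the larger of the two proves Theorem 4.6. Taking $c$ small makes $\varepsilon n/m$, and hence $\varepsilon n$, larger than any required constant. Both samplers use the exponential mechanism (McSherry and Talwar, 2007).

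### D.1 Populations supported on codewords

**The family.** Let $s=\lfloor n/16\rfloor$, $L=\lfloor e^{\varepsilon n/(16m)}\rfloor\ge256$, and $\mathcal X=[s]\times[L]$. At most $2^sL^{3s/4}$ words of $[L]^s$ agree with a given word in more than $s/4$ positions. A greedy choice therefore gives a code of size at least $L^{s/4}2^{-s}\ge L^{s/8}$ whose words pairwise agree in at most $s/4$ positions.

For a codeword $w$, let $P_w$ be uniform on its graph $\{(j,w_j):j\in[s]\}$. These populations are pairwise at TV distance at least $3/4$. The logarithm of their number is $\Omega(\varepsilon n^2/m)$.

**The sampler.** Let $a_w(D)$ count the records on the graph of $w$, and define the margin
$$u_w(D)=\Big(a_w(D)-\max_{w'\ne w}a_{w'}(D)\Big)_+.$$
At most one margin is positive, and replacing a record changes each margin by at most $2$. For $y\in\mathcal X^m$, let $u(D,y)$ be the largest margin among codewords whose graphs contain all of $y$, or $0$ if there is none. Output $y$ with probability proportional to $e^{\varepsilon u(D,y)/4}$. This is pure $\varepsilon$-DP.

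**Accuracy.** Let $D\sim P_w^n$, so that $a_w(D)=n$. Every other count is the number of records whose first coordinate lies in some set of at most $s/4$ positions. Hoeffding's inequality and a union bound over these sets give $u_w(D)\ge n/2$ with probability at least $1-2^se^{-n/8}$.

On that event, the $s^m$ tuples on the graph of $w$ have a common weight of at least $e^{\varepsilon n/8}$. All other tuples have weight $1$. Since $L^m\le e^{\varepsilon n/16}$,
$$Q_{P_w}\ge\big(1-2^se^{-n/8}\big)\big(1-e^{-\varepsilon n/16}\big)P_w^m.$$
The KL error is thus at most $\kappa$ when $c$ is small.

### D.2 Gaussian means on a sphere

**The family.** Let $\zeta>0$ be a small constant depending on $\kappa$, and put
$$a=\frac\varepsilon{100},\qquad d=\Big\lfloor\frac{\zeta^2a^2n^2}m\Big\rfloor,\qquad\rho^2=\frac d{100an}.$$
Choose $c$ after $\zeta$, so that $an\ge1$ and $\rho\ge25$. The populations are $P_\mu=\mathcal N(\mu,I_d)$ with $\|\mu\|=\rho$.

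Means at distance at least $2/\sqrt m$ are distinguishable. The sphere contains $(\Omega(\sqrt m\rho))^{d-1}$ such means, and $m\rho^2=\Theta(\varepsilon n)$. The logarithm of their number is therefore $\Omega(d\log(\varepsilon n))$, as required.

**The private step.** Given $D=(x_1,\dots,x_n)$, draw $V\in\mathbb R^d$ with density proportional to
$$\exp\Big(-\frac{\|v\|^2}2+a\sum_i\sin\frac{\langle x_i,v\rangle}{\sqrt d}\Big).\tag{4}$$
One record changes the exponent by at most $2a$, so this step is pure $4a$-DP. We show that $V$ concentrates, that it points toward $\mu$, and that post-processing turns it into an accurate sample.

Write $e=\mu/\rho$. We use two standard inequalities (Bakry et al., 2014):

- If the negative log-density has Hessian at least $\sigma I$, then $\mathrm{Var}f\le\sigma^{-1}\mathbb E\|\nabla f\|^2$.
- Every law $\nu$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

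The density (4) is at most $e^{2an}$ times the standard Gaussian density. The second inequality therefore gives, for every $D$,
$$\mathbb E[\|V\|^2\mid D]\le(\sqrt d+2\sqrt{an})^2\le2d,\qquad\mathbb E[\langle V,e\rangle^2\mid D]\le9an.\tag{5}$$
These bounds also hold if one record is omitted from (4).

**Lemma D.1.** *If $D\sim P_\mu^n$, then $\mathrm{Var}f(V)=O(1)$ for every $1$-Lipschitz $f$, with an absolute constant.*

**Proof.** Assume $f(0)=0$. View $D$ as an $n\times d$ matrix. Let $\mathcal G$ be the convex set of matrices with operator norm at most $R=\sqrt{d/(2a)}$. By the usual Gaussian matrix bound, with probability at least $1-e^{-d/2}$,
$$\|D\|_{op}\le\rho\sqrt n+\sqrt n+2\sqrt d\le R.$$
On $\mathcal G$, the negative logarithm of (4) has Hessian at least $(1-aR^2/d)I=I/2$. Using (5) outside $\mathcal G$, we get
$$\mathbb E\,\mathrm{Var}(f(V)\mid D)\le2+2de^{-d/2}.$$

It remains to bound the variance of $\phi(D)=\mathbb E[f(V)\mid D]$. Its derivative in a direction $(h_i)$ with $\sum_i\|h_i\|^2=1$ is $\mathrm{Cov}(f(V),S(V)\mid D)$, where
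$$S(v)=\frac a{\sqrt d}\sum_i\langle h_i,v\rangle\cos\frac{\langle x_i,v\rangle}{\sqrt d}.$$
For $D\in\mathcal G$,
$$\|\nabla S(v)\|\le a\sqrt{n/d}+aR\|v\|/d.$$
By (5), the conditional $L^2$ norm of the right side is at most $2\sqrt a\le1/5$. Applying the variance inequality to $f$ and $S$ bounds the covariance by $2/5$ in absolute value. So $\phi$ is $1$-Lipschitz on $\mathcal G$ in the Frobenius norm.

Let $\tilde\phi$ be $\phi$ composed with the projection onto $\mathcal G$. It is $1$-Lipschitz everywhere and $D$ is Gaussian, so $\mathrm{Var}\,\tilde\phi\le1$. Also $|\phi|\le\sqrt{2d}$ by (5), so $\mathbb E(\phi-\tilde\phi)^2\le8de^{-d/2}$. Hence $\mathrm{Var}\,\phi=O(1)$. ∎

**Lemma D.2.** *The overlap $b=\mathbb E\langle V,e\rangle$ satisfies $b\ge\sqrt m\rho/(4\zeta)$.*

**Proof.** The gradient of the logarithm of (4) has mean zero. By symmetry among the records,
$$b=\frac{an}{\sqrt d}\,\mathbb E\Big[\langle x_1,e\rangle\cos\frac{\langle x_1,V\rangle}{\sqrt d}\Big].$$
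Draw $V'$ from (4) with the first record omitted, independently of $x_1$. Integrating over $x_1$, then using Jensen's inequality and (5), gives
$$\mathbb E\cos\frac{\langle x_1,V'\rangle}{\sqrt d}=\mathbb E\Big[e^{-\|V'\|^2/(2d)}\cos\frac{\rho\langle V',e\rangle}{\sqrt d}\Big]\ge\exp(-1)-\frac{9an\rho^2}{2d}>0.32.$$
Given $D$, the densities of $V$ and $V'$ differ by a factor of at most $\exp(2a)$. Replacing $V'$ by $V$ thus changes the expected cosine by less than $0.03$. Finally, $\langle x_1,e\rangle-\rho$ is standard normal, so
$$b\ge\frac{an}{\sqrt d}(0.29\rho-1)\ge\frac{an\rho}{4\sqrt d}\ge\frac{\sqrt m\rho}{4\zeta}.\qquad∎$$

**Post-processing.** Let $G\sim\mathcal N(0,I_d)$, and let $\perp$ denote projection orthogonal to $e$. Put $\tau=\mathbb E\|V_\perp\|/\mathbb E\|G_\perp\|$. By (5), $\tau\le2$. Rotational symmetry shows that $b$ and $\tau$ do not depend on the direction of $\mu$, so the mechanism may use them as public constants.

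The law of $V$ is invariant under rotations fixing $e$. We can therefore couple $V$ and $G$ so that $V_\perp$ and $G_\perp$ have the same direction. Then
$$\mathbb E\|V-be-\tau G\|^2=\mathbb E\big(\langle V,e\rangle-b-\tau\langle G,e\rangle\big)^2+\mathbb E\big(\|V_\perp\|-\tau\|G_\perp\|\big)^2=O(1).\tag{6}$$
Indeed, both differences have mean zero. Their variances are bounded by Lemma D.1 and the Gaussian variance inequality.

Set $\theta=\sqrt m\rho/b\le4\zeta$, and take $\zeta\le1/16$ so that $\theta\tau\le1/2$. With fresh independent standard Gaussian vectors $\xi_0,\dots,\xi_m$, form
$$Z=\theta V+\sqrt{1-\theta^2\tau^2}\,\xi_0,\qquad Y_j=\frac Z{\sqrt m}+\xi_j-\frac1m\sum_{l=1}^m\xi_l,$$
and release $Y_1,\dots,Y_m$.

If $V$ were $be+\tau G$, then $Z$ would be $\mathcal N(\sqrt m\mu,I_d)$ and the output would have law exactly $P_\mu^m$. Data processing, joint convexity of KL, and (6) give
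$$\mathrm{KL}(P_\mu^m\|Q_{P_\mu})\le\frac{\theta^2\,\mathbb E\|V-be-\tau G\|^2}{2(1-\theta^2\tau^2)}=O(\zeta^2),$$
with an absolute constant. This is at most $\kappa$ for small $\zeta$, which completes the proof of Theorem 4.6. ∎

### D.3 Sharpness of Corollary 4.2

In D.1, each population has KL divergence $\log L$ from the uniform distribution, while the logarithm of the family's size is at least $(s/8)\log L$. Fano's inequality gives $N_{\mathcal P}(\eta)=\Omega(n)$ for small $\eta$.

The sampler in D.2 serves the whole sphere. Fano's inequality on a spherical cap gives $N_{\mathcal P}(\eta)=\Omega(d/\eta)=\Omega(\Lambda^2/(m\eta))$ for small $\eta$.

Thus, at any fixed sampling accuracy and for $m\le c\varepsilon n$, both terms of Corollary 4.2 are attained up to constants by pure-DP samplers.
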